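# A Short Proof of the Alignment Theorem for Gradient Aggregation in Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based methods for multi-objective optimization (MOO) combine several gradients into one update. Hu, Ho and Yu (2026) derive convergence rates for many such methods from one alignment theorem. We prove that theorem, with the same hypotheses and constants, directly from the definition of smoothness. The proof is a single sign check, based on the fact that the distances from a point of a segment to its two endpoints add up to its length. It invokes no descent lemma, evaluates no integral and optimizes no step size. The standard proof is already short, so this saving is modest. We also simplify the verification of the theorem's hypothesis, replacing Fenchel duality and Moreau's decomposition by nearest-point comparisons. For power means and convex risk measures, this raises the alignment constant of Hu et al. from $1/2$ to $1$.

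## 1 Introduction

A model trained on several objectives receives one gradient from each, and these gradients may disagree. An aggregation rule turns them into one direction. Examples include MGDA (Désidéri, 2012), Nash-MTL (Navon et al., 2022) and UPGrad (Quinton and Rey, 2024). For any such rule, one asks how fast the iterates approach Pareto stationarity.

The main result of Hu et al. (2026), their Theorem 1 with its Corollary 1, answers this for every rule whose output is sufficiently aligned with the gradient of a smooth surrogate $F$. Its proof follows the usual route. One first establishes the descent lemma by writing a Taylor remainder as an integral and estimating it. One then inserts the alignment condition, minimizes a quadratic in the step size, and sums over the iterations.

We replace everything before the summation by one observation: **after subtracting a paraboloid centered at the next iterate, $F$ is monotone along the step.** The comparison of the two endpoint values is then exactly the required decrease. Our contributions are as follows.

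- We give a self-contained proof of the alignment theorem and its corollary at full strength (Section 4.1). That section uses nothing from the later ones.
- We reprove the subproblem-based construction of aligned directions without conjugate functions or a minimax exchange (Section 4.2).
- We treat non-conflicting directions, dual-cone projections, power means and convex risk measures by one argument, each with alignment constant $1$ (Section 4.3).

## 2 Related Works

**Descent along aligned directions.** The alignment theorem extends the classical angle criterion (Zoutendijk, 1976). The shortest earlier proof we know is that of Hu et al. (2026), combined with the textbook proof of the descent lemma (Nesterov, 2018, Lemma 1.2.3). Subtracting a quadratic from a smooth function is a standard device. In particular, the descent lemma is equivalent to concavity of $F-\frac L2\|\cdot\|^2$ (see Bauschke et al., 2017). We therefore claim no new analytic principle. Our shortcut comes from the choice of center, which makes a sign check sufficient.

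**Gradient aggregation.** Fliege et al. (2019) analyze the complexity of MGDA, and Quinton and Rey (2024) analyze UPGrad. For two objectives, Hwang and Lim (2024) use condition (A) below with constant $1/2$, together with a lower bound on the length of the direction. Zhao (2026) obtains stationarity rates for inexact Nash aggregation.

**Nearest-point arguments.** Our proof of Theorem 2(I) adapts the projection proof of the representer theorem (Schölkopf et al., 2001), with a cone in place of a subspace. Theorem 3 uses the usual variational inequality for a proximal point (Moreau, 1965), which we rederive.

## 3 Preliminaries

### 3.1 Pareto Stationarity

Let $f_1,\dots,f_m:\mathbb R^d\to\mathbb R$ be differentiable. At a point $w$, write $g_k=\nabla f_k(w)$ and $J=[g_1,\dots,g_m]$. With $\Delta$ the probability simplex, define
$$
\gamma(w):=\min_{\lambda\in\Delta}\|J\lambda\|.
$$
The point $w$ is *Pareto stationary* when $\gamma(w)=0$. A differentiable function $F$ is *$L$-smooth*, for $L>0$, if $\|\nabla F(w)-\nabla F(z)\|\le L\|w-z\|$ for all $w,z$. Inequalities between vectors are componentwise.

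### 3.2 Sets of Directions

Besides $\operatorname{conv}J=\{J\lambda:\lambda\in\Delta\}$, we use
$$
\operatorname{cone}J=\{J\nu:\nu\ge0\},\qquad \operatorname{cone}^*J=\{q:J^\top q\ge0\},
$$
$$
H(J):=\operatorname{conv}J+\operatorname{cone}J=\{J\nu:\nu\ge0,\ \|\nu\|_1\ge1\}.
$$
All four sets are polyhedral, hence closed and convex. Directions in $\operatorname{cone}^*J$ are called *non-conflicting*. Each element of $H(J)$ is an element of $\operatorname{conv}J$ multiplied by a factor of at least $1$, so its norm is at least $\gamma(w)$.

## 4 A Direct Analysis of Gradient Aggregation

We study the iteration
$$
w_{t+1}=w_t-\eta_td_t,\qquad t=0,1,\dots,
$$
and write $J_t$ for the matrix of gradients at $w_t$.

### 4.1 Why aligned directions converge

**Theorem 1 (Alignment Theorem; Hu et al., 2026, Theorem 1).** *Let $F:\mathbb R^d\to\mathbb R_+$ be $L$-smooth, and let $c_t,\Gamma_t\ge0$ satisfy*
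$$
\langle d_t,\nabla F(w_t)\rangle\ge c_t\Gamma_t\|d_t\|. \tag{1}
$$
*(I) Whenever it is defined, that is, for $d_t\ne0$, the step size $\eta_t=\frac{c_t\Gamma_t}{L\|d_t\|}$ gives*
$$
F(w_{t+1})\le F(w_t)-\frac{c_t^2\Gamma_t^2}{2L}. \tag{2}
$$
*(II) For any step sizes satisfying (2), if $c_t\ge c>0$ for all $t$, then*
$$
\sum_t\Gamma_t^2\le\frac{2LF(w_0)}{c^2},\qquad
\min_{t\le T}\Gamma_t\le\sqrt{\frac{2LF(w_0)}{c^2T}},\qquad
\Gamma_t\to0 .
$$

*Proof.* (I) Put $u=d_t/\|d_t\|$ and $\ell=c_t\Gamma_t/L$. Then $w_t=w_{t+1}+\ell u$, and (1) says that $\langle u,\nabla F(w_t)\rangle\ge L\ell$. Let $G(z)=F(z)-\frac L2\|z-w_{t+1}\|^2$. At every point $z$ of the segment from $w_{t+1}$ to $w_t$, smoothness gives
$$
\langle u,\nabla G(z)\rangle
=\langle u,\nabla F(z)\rangle-L\|z-w_{t+1}\|
\ge L\ell-L\|w_t-z\|-L\|z-w_{t+1}\|=0 .
$$
Hence $G(w_{t+1})\le G(w_t)$, which is (2).

(II) Summing (2) and using $F\ge0$ gives $c^2\sum_t\Gamma_t^2\le2LF(w_0)$. The other two claims hold because a minimum is at most an average and the terms of a convergent series tend to zero. ∎

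Beyond Cauchy–Schwarz, part (I) uses only that a function with nonnegative derivative is nondecreasing.

For $\Gamma_t=\|d_t\|$, hypothesis (1) is the condition
$$
\langle d_t,\nabla F(w_t)\rangle\ge c_t\|d_t\|^2. \tag{A}
$$

**Corollary 1.** *Let $F\ge0$ be $L$-smooth. Suppose that $d_t\in H(J_t)$ and that (A) holds with $c_t\ge c>0$. Then the constant step size $\eta_t=c/L$ gives*
$$
\min_{t\le T}\gamma(w_t)\le\sqrt{\frac{2LF(w_0)}{c^2T}} .
$$

*Proof.* Apply Theorem 1 with $\Gamma_t=\|d_t\|\ge\gamma(w_t)$ and with each $c_t$ replaced by $c$. When $d_t=0$, inequality (2) is trivial. ∎

Since $\operatorname{conv}J_t\subseteq H(J_t)$, this contains Corollary 1 of Hu et al. and completes the proof of their main result.

### 4.2 Obtaining aligned directions without duality

Hu et al. generate directions by solving
$$
\min_q\ s(J^\top q)+r(\|q\|). \tag{3}
$$
We allow $s:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ and assume that, for some $a\in\mathbb R^m$,
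$$
s(0)=0,\qquad s(x)\ge-\langle a,x\rangle\quad\text{for all }x. \tag{4}
$$
For convex $s$, the inequality says that $-a$ is a subgradient at $0$, the vector they denote by $\nabla s(0)$. The surrogate is $F=\sum_ka_kf_k$, so that $\nabla F=Ja$.

**Theorem 2 (General Regularizers; Hu et al., 2026, Theorem 4).** *Let $s$ be nonincreasing and satisfy (4). Let $r:\mathbb R_+\to\mathbb R$ be convex, with $r(0)=0$ and $r(\rho)\ge\rho^2/2$. Let $q$ solve (3). Then:*

*(I) $q\in\operatorname{cone}J$.*

*(II) If $q=J\nu$ with $\nu\ge0$ and $\nu\ne0$, then $d=q/\|\nu\|_1$ lies in $\operatorname{conv}J$ and satisfies (A) with constant $\frac12\|\nu\|_1$.*

In the notation of Hu et al., $\nu=\beta\lambda$. They obtain (I) from the Fenchel dual of (3). Our proof observes that projecting onto $\operatorname{cone}J$ shortens a vector without decreasing its inner product with any gradient. Convexity of $s$ is not needed.

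For the quadratic regularizer, a similar comparison gives both conditions on $d_t$ in Corollary 1, with no multipliers to compute.

**Theorem 3 (Quadratic Regularizer).** *Let $r(\rho)=\rho^2/2$. Let $s$ be convex, satisfy (4), and obey*
$$
s(x+y)\le s(x)-\min_ky_k\qquad\text{for all }x\text{ and all }y\ge0. \tag{5}
$$
*Then a solution $q$ of (3) lies in $H(J)$ and satisfies $\langle q,Ja\rangle\ge\|q\|^2$.*

Both theorems are proved in Appendix A.

Write $q=J\nu$ with $\nu\ge0$ and $\|\nu\|_1\ge1$. The normalized direction $d=q/\|\nu\|_1$ satisfies $\langle d,Ja\rangle\ge\|\nu\|_1\|d\|^2\ge\|d\|^2$. Thus, if $F$ is nonnegative and $L$-smooth, Corollary 1 applies with $c=1$ to either $q$ or $d$. The function $s$ may change between iterations as long as $a$ stays fixed.

### 4.3 Examples

**Projected and non-conflicting directions.** For $\mu\in\Delta$, let $s(x)=-\langle\mu,x\rangle$ on $\mathbb R^m_+$ and $s=+\infty$ elsewhere. With the quadratic regularizer, the solution of (3) is the projection of $J\mu$ onto $\operatorname{cone}^*J$. Condition (4) holds with $a=\mathbf 1$ because $\mu\le\mathbf 1$. Condition (5) holds because $\langle\mu,y\rangle\ge\min_ky_k$.

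Theorem 3 therefore gives $c=1$ with $F=\sum_kf_k$, which is Corollary 2 of Hu et al. Rescaling $\mu$ gives their Proposition 1. A direction in $\operatorname{conv}J\cap\operatorname{cone}^*J$ is its own projection, so their Theorem 2 on non-conflicting directions follows as well.

**Power means.** For $-\infty\le p\le1$, let $M_p(x)=(\frac1m\sum_kx_k^p)^{1/p}$ on $\mathbb R^m_+$, defined by limits where necessary. Classically, $M_p$ is concave and superadditive, and $\min_kx_k\le M_p(x)\le\frac1m\sum_kx_k$ (Hardy et al., 1952, Chapter II). Take $s=-M_p$ on $\mathbb R^m_+$ and $s=+\infty$ elsewhere. The upper bound gives (4) with $a=\mathbf 1/m$. Superadditivity and the lower bound give (5).

**Convex risk measures.** Let $s$ be finite, convex and nonincreasing, with $s(0)=0$ and $s(x+\tau\mathbf 1)=s(x)-\tau$. A finite convex function has a subgradient at $0$, which gives (4). The inequality $y\ge(\min_ky_k)\mathbf 1$ gives (5). Capped MGDA is the case
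$$
s(x)=\max\{-\langle\lambda,x\rangle:\lambda\in\Delta,\ \lambda\le C\mathbf 1\},\qquad C\ge1/m,
$$
for which one can take $a=\mathbf 1/m$.

For the last two families, Hu et al. obtain $c=1/2$ with the same surrogate. The value $c=1$, classical in the case of MGDA, doubles the step size in Corollary 1 and halves its bound.

## 5 Conclusion

The alignment theorem follows from the monotonicity of $F-\frac L2\|\cdot-w_{t+1}\|^2$ along each step. For the families of aggregation rules above, its hypothesis can be verified by comparing the chosen direction with the origin and with one nearest point.

The gain for Theorem 1 is in the complete argument from the definition of smoothness. A reader who takes the descent lemma for granted will find the earlier proof about as long as ours. We have not treated the separate $O(1/t)$ result of Hu et al. for convex objectives, which does not depend on the alignment theorem.

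## Appendix A: Proofs Deferred from Section 4.2

Let $p$ be the point nearest to $q$ in a nonempty closed convex set $K$. For $y\in K$, the function $\varepsilon\mapsto\|p+\varepsilon(y-p)-q\|^2$ on $[0,1]$ is smallest at $0$. Differentiating there gives
$$
\langle p-q,\,y-p\rangle\ge0\qquad\text{for all }y\in K. \tag{6}
$$
In both proofs below, $s(J^\top q)$ is finite, since the objective of (3) equals $0$ at the origin.

**Proof of Theorem 2.** (I) Let $p$ be the point of $\operatorname{cone}J$ nearest to $q$. Taking $y=p+g_k$ in (6) for each $k$ gives $J^\top p\ge J^\top q$. Hence $s(J^\top p)\le s(J^\top q)$. Taking $y=0$ gives $\langle q-p,p\rangle\ge0$, so
$$
\|q\|^2\ge\|p\|^2+\|q-p\|^2 .
$$
If $q\ne p$, then $\|p\|<\|q\|$, and the assumptions on $r$ yield
$$
r(\|p\|)\le\frac{\|p\|}{\|q\|}\,r(\|q\|)<r(\|q\|).
$$
This contradicts the optimality of $q$. Therefore $q=p\in\operatorname{cone}J$.

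(II) As in Hu et al., compare $q$ with the origin and use (4):
$$
\tfrac12\|q\|^2\le r(\|q\|)\le-s(J^\top q)\le\langle q,Ja\rangle .
$$
Substituting $q=\|\nu\|_1d$ and dividing by $\|\nu\|_1$ proves the claim. ∎

**Proof of Theorem 3.** Let $z$ be any vector for which $s(J^\top(q+z))$ is finite, and let $0<\varepsilon\le1$. Comparing $q$ with $q+\varepsilon z$ and using convexity of $s$ gives
$$
0\le\varepsilon\bigl[s(J^\top(q+z))-s(J^\top q)\bigr]+\varepsilon\langle q,z\rangle+\tfrac{\varepsilon^2}2\|z\|^2 .
$$
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$ to obtain
$$
\langle q,z\rangle\ge s(J^\top q)-s(J^\top(q+z)). \tag{7}
$$

First take $z=-q$. Then (7) and (4) give $\|q\|^2\le-s(J^\top q)\le\langle q,Ja\rangle$.

Next take $z=p-q$, where $p$ is the point of $H(J)$ nearest to $q$. Both $p+g_k$ and $g_k$ belong to $H(J)$, so (6) gives
$$
\langle g_k,z\rangle\ge0\quad\text{and}\quad\langle g_k,z\rangle\ge\langle p,z\rangle\qquad\text{for every }k .
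$$
The first inequality lets us apply (5) with $x=J^\top q$ and $y=J^\top z$. In particular, $s(J^\top(q+z))$ is finite. Combining (7), (5) and the second inequality,
$$
\langle q,z\rangle\ge\min_k\langle g_k,z\rangle\ge\langle p,z\rangle .
$$
Thus $\|z\|^2=\langle p-q,z\rangle\le0$, and $q=p\in H(J)$. ∎
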